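# Testing Task Similarity Before Fine-tuning: Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative Low-Rank Adaptation (CoLoRA) helps users with scarce data when their adapters have similar column and row subspaces. This similarity is currently measured by first training each adapter, which takes the very data the users lack. We determine how many samples are needed to *test* it. We work in the noiseless regression model used to analyse CoLoRA, where recovering a $d\times d$ task of rank $r$ takes $\Theta(dr)$ samples.

Against a published adapter of fixed rank, deciding whether the similarity reaches $\xi$ or misses it by a small fixed margin takes
$$\Theta\big(d^{1-1/q}\big)\ \text{samples},\qquad q=\max\{2,\ 4\lfloor r(1-\xi^2)\rfloor\}.$$
The cost is therefore sublinear, and its exponent is a step function of the similarity being tested. Between two users who hold only samples, the cost for large rank and $\xi\le1/2$ is $\Theta(dr^{1-1/\ell})$, where a polynomial approximation problem determines the integer $\ell\ge2$. All lower bounds are information-theoretic.

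## 1 Introduction

Fine-tuning data is expensive, so users with related tasks have reason to train together. Magakyan et al. (2026) proposed CoLoRA for this purpose. It gives user $i$ the adapter $B\Lambda_iA$, with shared factors $B,A$ and a small personal core $\Lambda_i$. Their theory and experiments tie the benefit to one number, the *subspace similarity* of the adapters that the users would learn separately. At the lowest similarities they report, local training does better than collaboration.

A user would like to know this number before joining. In the CoLoRA experiments, however, similarity is computed from adapters trained on 600 examples per task, while a client holds 50. A user with enough data for this measurement has little need for collaborators. This leads to our question:

<p align="center"><em>Can users tell whether their tasks are similar with less data than it takes to learn them?</em></p>

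They can, and the optimal sample size has an unexpected form. We consider a newcomer comparing its task with a published adapter, and two peers comparing their unknown tasks.

**Main contributions.**

- For a published adapter, we find the exact power of $d$ at every fixed rank and similarity level (Theorem 1). The exponents are $1/2,\ 3/4,\ 7/8,\ 11/12,\dots$, with a jump whenever $r(1-\xi^2)$ reaches an integer.
- For two peers, we find the exact power of $r$ and the location of its jumps (Theorem 2). Coarse comparisons cost $d\sqrt r$, and finer ones cost $dr^{2/3}$, $dr^{3/4}$, and so on.
- We show that $q$ matrix moments and the label variance determine the similarity exactly (Proposition 1). A hidden-path construction shows that no other statistic improves the resulting exponent.

## 2 Preliminaries

### 2.1 Tasks and samples

Fix $\kappa>1$. A *task* is a matrix $M\in\mathbb R^{d\times d}$ of rank $r\le d/2$ whose nonzero singular values lie in $[1/\kappa,1]$. Its user observes $N$ independent pairs
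$$(G_j,y_j),\qquad y_j=\langle G_j,M\rangle,$$
where $G_j$ has i.i.d. standard Gaussian entries. This is the model of Magakyan et al. (2026), with the scale normalized.

### 2.2 Task similarity

Let $U,V$ and $U_0,V_0$ be orthonormal bases of the column and row spaces of two tasks. Following the same work, set
$$\mathrm{sim}_c=\frac{\|U^\top U_0\|_F}{\sqrt r},\qquad \mathrm{sim}_r=\frac{\|V^\top V_0\|_F}{\sqrt r},\qquad \mathrm{sim}=\min\{\mathrm{sim}_c,\mathrm{sim}_r\}.$$
Their recovery theorem uses $\mathrm{sim}$, and their experiments use $\mathrm{sim}_c$.

## 3 Similarity Testing

**Definition 1.** Let $0<\xi'<\xi<1$. A *similarity test* accepts when $\mathrm{sim}\ge\xi$ and rejects when $\mathrm{sim}\le\xi'$, with error probability at most $1/3$ on every such instance.

- $N_{\rm ref}$ is the least sample size admitting a test when $U_0,V_0$ are published and the other task is sampled.
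- $N_{\rm peer}$ is the least sample size per user when both tasks are unknown and sampled independently.

The baseline is to recover each unknown task from $O(dr)$ samples (Candès and Plan, 2011) and then compute the similarity.

**Related work.** We know of no earlier sharp bound for either problem. Our arguments draw on the following lines of work.

**Estimation without learning.** Dicker (2014) estimated the signal strength in isotropic regression from $O(\sqrt d)$ samples. The closest work to ours is Kong and Valiant (2018), who treat unknown covariance with degree-$k$ statistics and about $d^{1-1/k}$ samples. Their degree must grow as the target error shrinks. In Theorem 1, the degree stops at a value set by $r$ and $\xi$, however small the fixed margin is. Our estimators are of their type; see also Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017).

**Comparing low-rank structure.** Pospisil et al. (2024) apply moment estimators to shape distances between neural representations. Carpentier and Nickl (2015) find detection boundaries in trace regression, and Agterberg (2026) studies estimation and inference for a subspace common to several noisy matrices. These works concern other targets than the overlap in Definition 1.

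**Moment methods.** The link between moments, Krylov spaces and bidiagonal matrices is classical (Golub and Meurant, 2010). So is the use of duality between polynomial approximation and moment matching in lower bounds (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). We control posterior overlaps by second moments, in the spirit of Banks et al. (2018), and iterate that step along a path.

## 4 Sample Complexity of Similarity Testing

### 4.1 Our approach: products of independent estimates

A batch of $n$ samples gives the unbiased estimate $\widehat M=\frac1n\sum_jy_jG_j$. For every fixed $A$,
$$\operatorname{Var}\langle A,\widehat M\rangle=\frac{\|A\|_F^2\|M\|_F^2+\langle A,M\rangle^2}{n}\le\eta\|A\|_F^2,\qquad \eta:=\frac{2r}{n}.\tag{1}$$
Products of independent estimates remain unbiased, and their entries and traces can be accurate when $\widehat M$ itself is not.

For a published adapter, put
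$$S=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad W=\begin{pmatrix}U_0&0\\0&V_0\end{pmatrix},\qquad H_j=W^\top S^jW,$$
and let $\Phi_q(M)=(\|M\|_F^2,H_1,\dots,H_q)$. When testing $\mathrm{sim}_c$ alone, keep only the first $r$ columns of $W$. Let $\mathcal H$ and $\mathcal H'$ be the sets of values of $\Phi_q$ on tasks with similarity at least $\xi$ and at most $\xi'$, respectively.

> **Algorithm 1: MomentTest**
>
> 1. Split the samples into $q$ equal batches, giving estimates $\widehat S_1,\dots,\widehat S_q$ of $S$.
> 2. Estimate $H_j$ by $W^\top\widehat S_1\cdots\widehat S_jW$, and $\|M\|_F^2$ by the mean squared label.
> 3. Accept if the estimate of $\Phi_q(M)$ is closer to $\mathcal H$ than to $\mathcal H'$.

The first two steps take $O(Nd^2)$ time at fixed rank. The sets in the last step do not depend on $d$.

### 4.2 Theoretical results

**Theorem 1 (published adapter).** Fix $r,\kappa,\xi,\xi'$, let $d\to\infty$, and put
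$$m=\lfloor r(1-\xi^2)\rfloor,\qquad q=\max\{2,4m\}.$$

(a) $N_{\rm ref}=O(d^{1-1/q})$, and Algorithm 1 attains this bound.

(b) There is $\xi_0=\xi_0(r,\kappa,\xi)<\xi$ such that $N_{\rm ref}=\Omega(d^{1-1/q})$ whenever $\xi'\ge\xi_0$. For $m\ge1$, one can take $\xi_0^2\to1-(m+1)/r$ as $\kappa\to\infty$.

(c) If $m\ge1$ and $\mathrm{sim}$ is replaced by $\mathrm{sim}_c$, both statements hold with $q=4m+2$.

*Proof.* See Appendices A.3 and C.

At rank four, Theorem 1 gives the following costs.

| $\xi^2$ | $(3/4,1)$ | $(1/2,3/4]$ | $(1/4,1/2]$ | $(0,1/4]$ |
|---|---|---|---|---|
| $N_{\rm ref}$ | $d^{1/2}$ | $d^{3/4}$ | $d^{7/8}$ | $d^{11/12}$ |

The CoLoRA recovery guarantee requires $r(1-\xi^2)$ to be small, so it lies on the first step. The similarities in its experiments, roughly $0.1$ to $0.3$, lie on the last step at this rank, where testing $\mathrm{sim}_c$ costs $d^{13/14}$. On the last step the margin need not be small: the lower bound holds for any fixed $\xi'>0$ once $\kappa$ is large enough.

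For two peers, define
$$R_\ell=\inf\big\{R:\ \text{some } f\in\operatorname{span}(x^2,\dots,x^\ell)\text{ satisfies }1\le f\le R\text{ on }[\kappa^{-2},1]\big\}.$$
Thus $R_1=\infty$ and $R_2=\kappa^4$. By the Weierstrass theorem, $R_\ell$ decreases to $1$.

**Theorem 2 (two peers).** Fix $\kappa,\xi,\xi'$ and an integer $\ell\ge2$. Constants below depend only on these parameters, except in (c), where they may also depend on $r$.

(a) If $(\xi/\xi')^2>R_\ell$, then $N_{\rm peer}=O(dr^{1-1/\ell})$, by a polynomial-time test.

(b) If $(\xi/\xi')^2<R_{\ell-1}$ and $\xi\le1/2$, then $N_{\rm peer}=\Omega(dr^{1-1/\ell})$ whenever $r$ and $d/r$ exceed a constant.

(c) For every fixed $r$, $N_{\rm peer}=\Omega(d)$ as $d\to\infty$.

The same statements hold for $\mathrm{sim}_c$.

*Proof.* See Appendices A.4 and D.

In the range of (b), we therefore have
$$N_{\rm peer}=\Theta(dr^{1-1/\ell})\qquad\text{whenever}\qquad R_\ell<(\xi/\xi')^2<R_{\ell-1}.$$
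For example, $d\sqrt r$ samples suffice when $\xi/\xi'>\kappa^2$, while order $dr^{2/3}$ is necessary as soon as $\xi/\xi'<\kappa^2$. At fixed rank, part (c) and Theorem 1 show that publishing one adapter saves a power of $d$.

### 4.3 Identifiability from few moments

The exponent in Theorem 1 comes from the following algebraic fact.

**Proposition 1.** Take $q$ as in Theorem 1, for either version of similarity. Suppose that $M$ and $\widetilde M$ have rank $r$, that $M$ has similarity at least $\xi$ to the published adapter, and that $\Phi_q(M)=\Phi_q(\widetilde M)$. Then $M$ and $\widetilde M$ have the same similarity to that adapter.

*Proof.* See Appendix A.2.

Similarity $\xi$ forces the columns of $SW$ to span all but $2m$ of the $2r$ dimensions in the range of $S$. Each further multiplication by $S$ uncovers another dimension, until nothing relevant remains, and costs two more moments. The label variance accounts for the last dimension.

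## 5 Discussion

Task similarity can be tested well before a task can be recovered, but its worst-case cost still grows polynomially with $d$. In comparison, the best loss attainable with the published subspaces is $\|M\|_F^2-\|U_0^\top MV_0\|_F^2$. By (1), estimating this loss takes a number of samples independent of $d$. A newcomer who only wants to know whether an adapter will help should therefore estimate the loss directly.

Our results concern worst-case tasks in the Gaussian linear model. The constant in Theorem 1(a) comes from compactness and is not explicit. For peers, we leave open the exact breakpoints when $\xi>1/2$ and the behaviour at a breakpoint.

## Appendix A: Upper bounds

### A.1 Variance of a product

**Lemma 1.** Let $X_1,\dots,X_p$ be independent $d\times d$ matrices with $\|\mathbb EX_j\|_2\le1$ and $\operatorname{Var}\langle A,X_j\rangle\le\eta\|A\|_F^2$ for all $A$. Then for every fixed $C$,
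$$\operatorname{Var}\operatorname{tr}(CX_1\cdots X_p)\le p\eta(1+\eta d)^{p-1}\|C\|_F^2.$$

*Proof.* Summing the variances of the entries gives $\mathbb E\|AX_j\|_F^2\le(1+\eta d)\|A\|_F^2$. Condition on $X_1,\dots,X_{p-1}$. The expected conditional variance is at most
$$\eta\,\mathbb E\|CX_1\cdots X_{p-1}\|_F^2\le\eta(1+\eta d)^{p-1}\|C\|_F^2.$$
The conditional mean is $\operatorname{tr}(C'X_1\cdots X_{p-1})$, where $C'=(\mathbb EX_p)C$ and $\|C'\|_F\le\|C\|_F$. Induction and the law of total variance finish the proof. ∎

### A.2 Proof of Proposition 1

Let $\Pi$ be the orthogonal projector onto the range of $S$, which has dimension $2r$. The diagonal blocks of $W^\top\Pi W$ have traces $r\,\mathrm{sim}_c^2$ and $r\,\mathrm{sim}_r^2$, with only the first present in the column version. It suffices to compute this matrix from $\Phi_q(M)$.

Put $t=q/2$, and let $K_j$ be the span of the columns of $SW,\dots,S^jW$. The moments give the Gram matrix of $[W,SW,\dots,S^tW]$. In particular, they give $\dim K_j$ for all $j\le t$.

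Since $\|U^\top U_0\|_2\le1$, the inequality $\mathrm{sim}_c\ge\xi$ implies
$$\operatorname{rank}(U^\top U_0)\ge\lceil r\xi^2\rceil=r-m,$$
and likewise for rows. Hence $\dim K_1\ge2(r-m)$ in the two-sided version. In the column version, $SW$ and $S^2W$ have equal ranks and orthogonal ranges, so $\dim K_2\ge2(r-m)$.

Once two consecutive spaces $K_j$ coincide, all later ones do. If $m=0$, then $\dim K_t=2r$. If $m\ge1$ and $K_{t-1}\ne K_t$, all earlier inclusions are strict, so $\dim K_{t-1}\ge2r-2$ in both versions. One of the two cases below therefore holds. The dimensions decide which, so the same case holds for $\widetilde M$.

**Case 1: $K_t=K_{t-1}$ or $\dim K_t=2r$.** Then $K_t$ is an $S$-invariant subspace of the range, so $S$ is invertible on it. Since the columns of $S\Pi W=SW$ lie in $K_t$, so do those of $\Pi W$. Thus $W^\top\Pi W=W^\top P_{K_t}W$, which the Gram matrix determines.

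**Case 2: $\dim K_{t-1}=2r-2$ and $\dim K_t=2r-1$.** Let the unit vectors $x$ and $z$ span $K_t\ominus K_{t-1}$ and $\operatorname{range}(S)\ominus K_t$, respectively.

The matrix $J=\operatorname{diag}(I_d,-I_d)$ anticommutes with $S$, and every column of $W$ is an eigenvector of $J$. Therefore $J$ preserves each $K_j$ and the range of $S$. It follows that $x$ and $z$ are eigenvectors of $J$, so $x^\top Sx=z^\top Sz=0$. Also $Sz\perp K_{t-1}$, because $SK_{t-1}\subseteq K_t$. Consequently,
$$S=T+b(xz^\top+zx^\top),\qquad T=P_{K_t}SP_{K_t},\qquad b\ne0.$$

Express vectors of $K_t$ as combinations of the columns of $SW,\dots,S^tW$. The Gram matrix determines $x$ up to sign. It also determines $T$, since $T$ is symmetric, acts on $K_{t-1}$ by shifting these generators, and has $x^\top Tx=0$. The identity $2\|M\|_F^2=\|T\|_F^2+2b^2$ then gives $b^2$. Finally,
$$W^\top z=\frac{(SW)^\top x-W^\top Tx}{b}$$
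is determined up to sign. This determines $W^\top\Pi W=W^\top P_{K_t}W+(W^\top z)(W^\top z)^\top$. ∎

### A.3 Proof of the upper bounds in Theorem 1

Rotations fixing $U_0$ and $V_0$ change neither $\Phi_q$ nor the similarity. They can move any task into fixed $2r$-dimensional left and right spaces containing the published ones. Hence $\mathcal H$ and $\mathcal H'$ do not depend on $d\ge2r$.

The set of tasks is compact, and both $\Phi_q$ and the similarity are continuous on it. So $\mathcal H$ and $\mathcal H'$ are compact. They are disjoint by Proposition 1, and thus lie at a distance $\delta>0$ independent of $d$.

Choose the batch size $n=O(d^{1-1/q})$ so that $\eta\le\varepsilon d^{1/q-1}$, where $\varepsilon\le1$ is a constant. Each estimated entry of $H_j$ is zero or has the form $a^\top X_1\cdots X_jb$. Here $a,b$ are unit vectors and each $X_i$ is a batch estimate or its transpose. The entry is unbiased, and Lemma 1 with $C=ba^\top$ bounds its variance by $q2^{q-1}\varepsilon$. The mean squared label has variance at most $2r^2/n\le r\varepsilon$.

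For small $\varepsilon$, Chebyshev's inequality puts the estimate within $\delta/3$ of $\Phi_q(M)$ with probability at least $2/3$. Algorithm 1 is then correct. ∎

### A.4 Proof of Theorem 2(a)

Choose $R<(\xi/\xi')^2$ and $f(x)=\sum_{j=2}^\ell f_jx^j$ with $1\le f\le R$ on $I=[\kappa^{-2},1]$. Define
$$F(x,y)=\sum_{j=2}^\ell\frac{f_j}{j-1}\sum_{a=1}^{j-1}x^ay^{j-a}=\frac{xy}{y-x}\int_x^y\frac{f(s)}{s^2}\,ds.$$
The last expression is a weighted average of $f$, so $1\le F\le R$ on $I^2$.

Let $(x_a,u_a)$ and $(x_b',u_b')$ be the nonzero eigenpairs of $C_1=M_1M_1^\top$ and $C_2=M_2M_2^\top$. Then
$$T_c:=\frac1r\sum_{j=2}^\ell\frac{f_j}{j-1}\sum_{a=1}^{j-1}\operatorname{tr}(C_1^aC_2^{j-a})=\frac1r\sum_{a,b}F(x_a,x_b')\langle u_a,u_b'\rangle^2$$
lies between $\mathrm{sim}_c^2$ and $R\,\mathrm{sim}_c^2$. Define $T_r$ in the same way from the transposes. The quantity $\min\{T_c,T_r\}$ is at least $\xi^2$ under one hypothesis and at most $R\xi'^2<\xi^2$ under the other. For column similarity, use $T_c$ alone.

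Split each user's data into $2\ell$ batches of size $O(dr^{1-1/\ell})$, so that $\eta d\le\varepsilon r^{1/\ell}$ with $\varepsilon\le 1$. Estimate each trace using a different batch for every factor. Lemma 1 with $C=I_d$ bounds its variance by
$$2\ell\,\eta d\,(1+\eta d)^{2\ell-1}\le\ell4^\ell\varepsilon r^2.$$
For a small constant $\varepsilon$, Chebyshev's inequality gives the required accuracy. ∎

## Appendix B: Tools for the lower bounds

For $\|A\|_F<1$, let $P_A$ be the law of $N$ independent samples
$$\Big(G,\ \langle G,A\rangle+\sqrt{1-\|A\|_F^2}\,\zeta\Big),$$
where $\zeta$ is an independent standard Gaussian. Write $\mathcal L_A=dP_A/dP_0$. The next identity is standard.

**Lemma 2.** $\mathbb E_0[\mathcal L_A\mathcal L_B]=(1-\langle A,B\rangle)^{-N}$.

*Proof.* Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one sample is
$$\sum_{k\ge0}\|A\|_F^k\,h_k\big(\langle G,A\rangle/\|A\|_F\big)\,h_k(y).$$
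The inner product of two such ratios is $\sum_k\langle A,B\rangle^k$. Independence gives the $N$th power. ∎

A mixture of the laws $P_A$ thus has $\chi^2$-divergence $\mathbb E(1-\langle A,A'\rangle)^{-N}-1$ from $P_0$, where $A,A'$ are independent draws.

For noiseless labels with a unit-norm signal $A$, we apply Lemma 2 to $\sqrt\lambda A$ and let $\lambda\uparrow1$. Our bounds are uniform in $\lambda$, and total variation is lower semicontinuous under weak convergence, so they pass to the limit.

Below, $\tau$ denotes the inner product of two independent uniform unit vectors in $\mathbb R^D$, and $\tau'$ is an independent copy.

**Lemma 3.** For all large $D$, $\mathbb Ee^{D\tau^2/4}\le2$. Moreover, if $|s|\le1$ and $1\le n\le D/8$, then
$$\mathbb E(1-s\tau)^{-n}\le e^{4n^2s^2/D}.$$

*Proof.* The density of $\tau$ is proportional to $(1-\tau^2)^{(D-3)/2}$, so $\mathbb E(1-\tau^2)^{-D/4}\to\sqrt2$. This expectation is thus at most $2$ for large $D$, which gives the first claim.

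Next, by $\log(1+x)\le x$ and convexity,
$$-\log(1-s\tau)=\log(1+s\tau)-\log(1-s^2\tau^2)\le s\tau-s^2\log(1-\tau^2).$$
The moment bound $\mathbb E\tau^{2k}\le(2k-1)!!/D^k$ gives $\mathbb Ee^{a\tau}\le e^{a^2/(2D)}$. By Cauchy–Schwarz and Jensen,
$$\mathbb E(1-s\tau)^{-n}\le\big(\mathbb Ee^{2ns\tau}\big)^{1/2}\big(\mathbb E(1-\tau^2)^{-2ns^2}\big)^{1/2}\le e^{n^2s^2/D}\,2^{4ns^2/D}.\qquad∎$$

We also use the Gaussian singular value bound (Vershynin, 2012, Corollary 5.35). For $a\ge b$, with probability at least $1-2e^{-s^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie in
$$[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s].\tag{2}$$

## Appendix C: Lower bounds in Theorem 1

### C.1 The end of a hidden path

Let $L\ge2$ and $z_0=1\in\mathbb R$. Draw independent uniform unit vectors $z_1,\dots,z_L\in\mathbb R^D$, once for all samples. A sample consists of independent standard Gaussian matrices $G^{(1)}\in\mathbb R^{1\times D}$ and $G^{(2)},\dots,G^{(L)}\in\mathbb R^{D\times D}$, together with the label
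$$\sum_{j=1}^Lw_j\,z_{j-1}^\top G^{(j)}z_j.$$

**Lemma 4.** Suppose that two weight vectors agree in their first $L-2$ coordinates and have the same positive value of $w_{L-1}^2+w_L^2$. There is an absolute $c>0$ such that, for large $D$ and $N\le cD^{1-1/(2L-2)}$, the two laws of $N$ samples are within $1/10$ in total variation.

*Proof.* Reveal $z_{j-1}^\top G^{(j)}z_j$ separately for each $j\le L-2$. Also reveal the sum of the last two terms divided by $(w_{L-1}^2+w_L^2)^{1/2}$. The original label is the same function of these under both hypotheses. Each revealed label has a unit-norm signal, which we scale by $\sqrt\lambda$ as in Appendix B, with independent noises.

Let $\mathcal F_j$ be the data of the first $j$ edges. Let $\rho_j$ be the inner product of two conditionally independent draws from the posterior of $z_j$ given $\mathcal F_j$. Put
$$\psi_j=\log\mathbb Ee^{D\rho_j^2/32},\qquad\theta=256N^2/D^2.$$
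Then $\psi_0=D/32$, and we may assume $\theta\le1/4$.

**One edge.** Fix $1\le j\le L-2$ and condition on $\mathcal F_{j-1}$. The signal of edge $j$ is $A=\sqrt\lambda\,z_{j-1}z_j^\top$, where $z_{j-1}$ follows its posterior and $z_j$ is independent and uniform. For independent copies $A,A'$ and $s>0$, define
$$Z=\mathbb E_A\mathcal L_A,\qquad Y=\mathbb E_{A,A'}\big[\mathbf 1\{|\langle z_j,z_j'\rangle|>s\}\,\mathcal L_A\mathcal L_{A'}\big].$$
Bayes' rule and the inequality $Y\le Z^2$ give
$$\mathbb P(|\rho_j|>s\mid\mathcal F_{j-1})=\mathbb E_0[Y/Z]\le\mathbb E_0\sqrt Y\le\sqrt{\mathbb E_0Y}.$$

Now average over $\mathcal F_{j-1}$. Lemma 2, Cauchy–Schwarz in $\tau$, Lemma 3 and Jensen yield
$$\begin{aligned}
\mathbb P(|\rho_j|>s)^2&\le\mathbb E\big[\mathbf 1\{|\tau|>s\}(1-\lambda\rho_{j-1}\tau)^{-N}\big]\\
&\le\sqrt2\,e^{-Ds^2/8}\,\mathbb Ee^{8N^2\rho_{j-1}^2/D}\le\sqrt2\,e^{-Ds^2/8}e^{\theta\psi_{j-1}}.
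\end{aligned}$$
Hence $\mathbb P(e^{D\rho_j^2/32}>x)\le2e^{\theta\psi_{j-1}}x^{-2}$ for $x\ge1$. Integration gives $\psi_j\le\log3+\theta\psi_{j-1}$, and therefore
$$\psi_j\le2+\theta^jD.\tag{3}$$

**The last two edges.** Given $\mathcal F_{L-2}$, two independent draws of the remaining signal have inner product
$$\lambda\tau\big(\alpha\rho_{L-2}+(1-\alpha)\tau'\big),\qquad\alpha=\frac{w_{L-1}^2}{w_{L-1}^2+w_L^2}.$$
Let $\chi^2$ be the divergence of the conditional law of their data from $P_0$. Lemmas 2 and 3, with (3), give
$$1+\mathbb E\chi^2\le\mathbb Ee^{4N^2(\rho_{L-2}^2+\tau'^2)/D}\le2^\theta e^{\theta\psi_{L-2}}\le\exp(3\theta+\theta^{L-1}D)\le e^{1024c^2}.$$
For small $c$, each hypothesis is thus within $1/20$ of the law in which the last revealed labels are independent Gaussian noise. That law is the same for both hypotheses. ∎

### C.2 The hard tasks

Rotate so that $U_0=V_0=[e_1,\dots,e_r]$. Put
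$$p=m+1\le r,\qquad\mu^2=r\xi^2-(r-p)\in(0,1].$$
Beyond the first $r+1$ coordinates, reserve $r$ disjoint blocks of size $D=\lfloor(d-r-1)/r\rfloor$ on each side. A *hidden* vector is an independent uniform unit vector in its own block.

A similarity test forces total variation at least $1/3$ between the data laws under any two priors supported on the two hypotheses. We construct priors that violate this when $N\le cD^{1-1/q}$.

**The case $m\ge1$.** Let $u_1=v_1=\mu e_1+\sqrt{1-\mu^2}\,e_{r+1}$. Let $u_2,\dots,u_{p+1}$ and $v_2,\dots,v_p$ be hidden. For $a,b>0$, set
$$M=\sum_{j=1}^p(a_ju_j+b_ju_{j+1})v_j^\top+a\sum_{j=p+1}^re_je_j^\top.$$
The dissimilar task has $(a_j,b_j)=(a,b)$ for all $j$. The similar task differs only in having $(a_p,b_p)=(\sqrt{a^2+b^2},0)$.

Both matrices have rank $r$. By Weyl's inequality, their nonzero singular values lie in $[a-b,a+2b]$. They are therefore valid tasks for $a=(1+1/\kappa)/2$ and $b=(1-1/\kappa)/4$.

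Both have $r\,\mathrm{sim}_r^2=\mu^2+r-p=r\xi^2$. In the similar task, the first sum has column space $\operatorname{span}(u_1,\dots,u_p)$, so $\mathrm{sim}_c=\xi$. In the dissimilar task, its column space is the hyperplane of $\operatorname{span}(u_1,\dots,u_{p+1})$ normal to $\sum_j(-a/b)^{j-1}u_j$. Hence
$$\mathrm{sim}_c^2=\xi^2-\frac{\mu^2}{r\sum_{j=0}^p(a/b)^{2j}}=:\xi_0^2<\xi^2.$$
Alternatively, take $b=1/3$ and any small $a>0$. Both tasks are then valid for all sufficiently large $\kappa$, and $\xi_0^2\to1-p/r$ as $a\to0$. This gives the stated limit.

The deterministic terms of $M$ agree under the two hypotheses, so subtract their contribution from the labels. What remains is the path
$$v_1,\ u_2,\ v_2,\ \dots,\ v_p,\ u_{p+1}.$$
It starts at a known vector and has $L=2m+1$ edges, which use disjoint blocks of the design. Lemma 4 applies with $2L-2=4m$.

For column similarity, make $v_1$ hidden as well. The path now starts at $u_1$ and has $L=2m+2$ edges, so $2L-2=4m+2$.

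**The case $m=0$.** Here $\mu<1$. With $u,v$ hidden, add $\sum_{j=2}^re_je_j^\top$ to each of
$$\big(\mu e_1+\sqrt{1-\mu^2}\,u\big)\big(\mu e_1+\sqrt{1-\mu^2}\,v\big)^\top,\qquad e_1\big(\mu^2e_1+\sqrt{1-\mu^4}\,v\big)^\top.$$
The first task has similarity $\xi$. The second has squared similarity $\xi_0^2:=(r-1+\mu^4)/r<\xi^2$.

The deterministic parts agree, and both random parts have squared norm $1-\mu^4$. After normalization, the inner product of two independent copies of either random part is a convex combination of $\tau$, $\tau'$ and $\tau\tau'$. By convexity and Lemmas 2 and 3, both laws have $\chi^2$-divergence at most $e^{4N^2/D}-1$ from $P_0$. Their total variation is thus below $1/3$ when $N\le c\sqrt D$. ∎

## Appendix D: Lower bounds in Theorem 2

### D.1 Proof of Theorem 2(b)

**Step 1: a dual measure.** Choose $R$ with $(\xi/\xi')^2<R<R_{\ell-1}$. Let $\mathcal P=\operatorname{span}(x^2,\dots,x^{\ell-1})$, which is $\{0\}$ when $\ell=2$.

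There is an interval $I_0=[x_-,x_+]\subset(\kappa^{-2},1)$ on which no $f\in\mathcal P$ satisfies $1\le f\le R$. Otherwise, such polynomials on intervals increasing to $(\kappa^{-2},1)$ would have bounded coefficients, and a subsequential limit would give $R_{\ell-1}\le R$.

By the Hahn–Banach and Riesz theorems, some signed measure $\nu=\nu_+-\nu_-$ on $I_0$ annihilates $\mathcal P$ and is positive on the open set $\{f\in C(I_0):1<f<R\}$. Taking the infimum over this set shows that the total masses satisfy $|\nu_+|\ge R|\nu_-|$, with $|\nu_+|>0$.

Fix $\alpha\in(\xi^2+\xi'^2,1/2)$. Scale $\nu$ so that $\alpha|\nu_+|$ is slightly larger than $\xi^2$. Then
$$\alpha|\nu_+|>\xi^2,\qquad\alpha|\nu_-|<\xi'^2,\qquad|\nu_+|+|\nu_-|\le1.\tag{4}$$

**Step 2: two priors.** Use three diagonal blocks of size $D=\lfloor d/3\rfloor$, and put $\sigma=x_-+x_+$. A *piece* of strength $x\in I_0$ is a pair of matrices on the first two blocks,
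$$A_i=\epsilon_i\sqrt x\,u_iv_i^\top\ \oplus\ \sqrt{\sigma-x}\,u_i'v_i'^\top,\qquad i=1,2.$$
The signs $\epsilon_i$ and the unit vectors are uniform. In a *private* piece they are all independent. A *shared* piece differs only in having $u_1=u_2$ and $v_1=v_2$. The second summand keeps $\|A_i\|_F^2=\sigma$, so the label variance does not reveal $x$.

Under the law $\pi_+$, a piece is shared with strength drawn from the subprobability measure $\nu_+$, or private with strength drawn from $\nu_-$. With the remaining probability it is private with strength $x_-$. The law $\pi_-$ exchanges $\nu_+$ and $\nu_-$.

Let $h=\lfloor\alpha r\rfloor$ and $g=r-2h$. Under prior $\pm$, sum $h$ independent pieces drawn from $\pi_\pm$. In the third block of task $i$, place $\sqrt{x_-/D}\,\Gamma_i$, where $\Gamma_1,\Gamma_2$ are independent $g\times D$ standard Gaussian matrices on disjoint sets of rows.

Fix a small $\delta>0$. If $d/r$ is large, (2) shows that, with probability at least $0.99$, the distinct left vectors of the two tasks have Gram matrix within $\delta$ of the identity in operator norm, and so do the right vectors, including the rows of $\Gamma_i/\sqrt D$. Both matrices are then valid tasks, since $I_0\subset(\kappa^{-2},1)$.

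On this event their projectors are within $O(\delta)$ of those of an exactly orthonormal system. Both squared similarities therefore equal
$$\frac{\#\{\text{shared pieces}\}}{r}+O(\delta).$$
By (4) and the law of large numbers, each prior satisfies its hypothesis with probability at least $0.95$ when $r$ is large. A similarity test thus forces total variation at least $1/4$ between the two data laws.

**Step 3: the third block acts as noise.** Assume $N\le gD/16$. Given the designs, the third block contributes to a user's labels a centered Gaussian vector with covariance
$$\Sigma=\frac{x_-}{D}QQ^\top,$$
where $Q$ is the $N\times gD$ matrix of the relevant design entries. By (2), $\Sigma\succeq\omega^2I$ for both users, except with probability $4e^{-gD/32}$, where
$$\omega^2=x_-g/4=\Theta(r).$$
On this event the contribution is a sum of independent $N(0,\omega^2I)$ and $N(0,\Sigma-\omega^2I)$ vectors. The second can be generated from the designs. Up to the exceptional probability, we may therefore replace the third block by independent label noise of variance $\omega^2$.

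Now switch the pieces from $\pi_+$ to $\pi_-$ one at a time. All other pieces can be sampled independently and added to the labels. By data processing and the triangle inequality,
$$\mathrm{TV}\le h\,\mathrm{TV}_1+8e^{-gD/32},\tag{5}$$
where $\mathrm{TV}_1$ compares the data from one piece under $\pi_+$ and $\pi_-$, with noise variance $\omega^2$.

**Step 4: matching moments.** We claim that $\Delta=\pi_+-\pi_-$ annihilates every polynomial of degree less than $2\ell$ in $(A_1,A_2)$. The measure $\Delta$ is the integral, against $\nu(dx)$, of the shared law minus the private law at strength $x$.

Consider a monomial with degrees $k_1,k_2$ in the users' first blocks and $k_1',k_2'$ in their second blocks. By sign symmetry, its expectation vanishes under both laws unless all four degrees are even. The two expectations agree if $k_1=0$ or $k_2=0$. In the remaining cases their difference is a constant multiple of
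$$x^{(k_1+k_2)/2}(\sigma-x)^{(k_1'+k_2')/2}.$$
This polynomial is divisible by $x^2$ and has degree at most $\ell-1$. It lies in $\mathcal P$, which proves the claim.

**Step 5: one piece is hard to see.** Divide the labels by $\sqrt{\omega^2+\sigma}$. For two pieces $A,\widetilde A$, write $\rho_i=\langle A_i,\widetilde A_i\rangle/(\omega^2+\sigma)$. Cauchy–Schwarz and Lemma 2 give
$$4\,\mathrm{TV}_1^2\le\iint(1-\rho_1)^{-N}(1-\rho_2)^{-N}\,d\Delta(A)\,d\Delta(\widetilde A).$$

Expand the integrand in its uniformly convergent power series. By Step 4, terms of total degree $j<2\ell$ integrate to zero. The coefficients of degree $j$ are nonnegative and sum to
$$\binom{2N+j-1}{j}\le\Big(\frac{e(2N+j)}{j}\Big)^j.$$
Under each of the four laws $\pi_\pm\otimes\pi_\pm$, the moment bound for $\tau$ gives
$$\|\rho_i\|_{L^j}\le\frac2{\omega^2}\|\tau\tau'\|_{L^j}\le\frac2{\omega^2}\min\{1,j/D\}.$$
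By Hölder's inequality, the terms of degree $j$ contribute at most $4\theta^j$, where
$$\theta=\frac{2e}{\omega^2}\Big(\frac{2N}{D}+1\Big).$$
If $\theta\le1/2$, then $\mathrm{TV}_1\le\sqrt2\,\theta^\ell$, and (5) is at most $r\theta^\ell+8e^{-gD/32}$.

Finally, $N\le c\,dr^{1-1/\ell}$ gives $\theta=O(cr^{-1/\ell}+r^{-1})$. For small $c$ and large $r$, the assumptions on $N$ and $\theta$ hold and the total variation is below $1/4$. This contradicts Step 2. ∎

### D.2 Proof of Theorem 2(c)

Let $M=\sum_{j=1}^ru_jv_j^\top$, with independent uniform unit vectors in $r$ disjoint blocks of size $D=\lfloor d/r\rfloor$. Under one prior, both users have the same task $M$, so the similarity is $1$. Under the other, they have independent copies, whose similarities tend to zero in probability.

The normalized inner product of two independent copies is an average of $r$ variables distributed as $\tau\tau'$. By convexity and Lemmas 2 and 3, for $N\le D/16$ both data laws satisfy
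$$1+\chi^2\le\mathbb E(1-\lambda\tau\tau')^{-2N}\le\mathbb Ee^{16N^2\tau'^2/D}\le2^{64N^2/D^2}$$
relative to pure noise. They are therefore within $1/10$ in total variation when $N\le cD$, so no similarity test exists at that sample size. ∎
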